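# Sharp conditions for the oracle property of network-adaptive robust estimation in time-varying coefficient models with longitudinal data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fang, Fan, Ma and Zhang proposed a least absolute deviation estimator of time-varying coefficients with a degree-weighted group penalty and a Laplacian penalty. Their sufficient conditions for the oracle property require a fixed number of relevant covariates and weights that already separate these from the rest. We show that the property is decided, up to an explicit remainder, by the sign of one deterministic margin. The result allows growing sparsity and arbitrary within-subject dependence, and needs no error moments. It assumes sub-Gaussian relevant covariates, irrelevant covariates that are bounded or of a linear-plus-noise form, local conditions on the residual distribution, and a growth condition on the spline dimension. For uniform visit times and Gaussian irrelevant covariates unrelated to the relevant ones, we find the threshold with its exact constant under further regularity conditions. The constant depends on the penalty through the within-subject correlation of the residual signs. In Gaussian examples, raising the penalty can destroy the oracle property, and the Laplacian term can lower the critical sample size.

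**KEYWORDS** Least absolute deviation; network structure; oracle property; sharp threshold; within-subject dependence

## 1. Introduction

In a longitudinal study, subject $i$ supplies a response $Y_{im}$ and covariates $X_{im}=(X_{im}^{(0)},\ldots,X_{im}^{(p)})^\top$ at times $t_{im}\in[0,1]$. Effects that change over time are described by

$$Y_{im}=X_{im}^\top\beta^*(t_{im})+\epsilon_{im},\qquad i=1,\ldots,N;\ m=1,\ldots,M_i. \tag{1}$$

For heavy-tailed errors and covariates linked by a network, Fang et al. [1] combine the least absolute deviation (LAD) loss with two network penalties. Their main theorem concerns the oracle property: the penalized fit coincides with the fit that uses only the $s$ relevant covariates.

That theorem keeps $s$ and the $M_i$ bounded. Its conditions also force the ratio of the largest relevant weight to the smallest irrelevant weight to vanish, so that the relevant set can be read from the node degrees without the responses. It does not say when the property fails.

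Other results for robust losses give rates or sufficient conditions. Belloni and Chernozhukov [2] and Wang [3] obtain rates for $\ell_1$-penalized quantile and LAD regression. Fan, Fan and Barut [4] prove an oracle property for a weighted version; with equal weights, their conditions require $s^2\log p$ to be of smaller order than the sample size. Honda, Ing and Wu [5] treat the weighted group Lasso for quantile varying coefficient models under strong sparsity. Tan, Wang and Zhou [6] use a smoothed loss and a concave penalty. Laplacian penalties are analysed for least squares in [7,8]. The closest two-sided results are those of Wainwright [9] and Obozinski, Wainwright and Jordan [10]. They concern least squares with independent Gaussian rows, and their constants match for the standard Gaussian design.

This article gives a two-sided theory for the estimator of [1], with three contributions.

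- Theorem 2.1 replaces the sufficient conditions of [1] by a margin whose sign decides the oracle property, up to a remainder. It needs the design and curvature conditions (B1)–(B3) below and $MsK^2=o(n)$, where $M=\max_iM_i$, $n=\sum_iM_i$ and $K$ is the number of knot intervals.
- Theorem 2.2 evaluates the threshold exactly under the random-design conditions (B4)–(B5), which allow $n\asymp s\log p$. The threshold involves an integral operator that depends on the tuning parameters and on the joint law of a subject's errors.
- Corollary 3.1 gives critical sample sizes in Gaussian examples. They display effects of time variation, repeated measurement and the network.

We use the primal–dual witness method of [9], including its device of conditioning on the relevant data. Comparing the penalty with a maximal sign score comes from [2,3]. Here that score must be evaluated at the penalized population fit, because near the threshold the shrinkage bias changes a non-vanishing fraction of the residual signs.

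Section 2 states the theorems, Section 3 works out the examples, and Section 4 discusses limitations. Proofs are in the Appendices.

## 2. Methods

### 2.1. Penalized estimation

Let $\mathbb S$ be the splines of fixed order $q\ge2$ on $K$ equal intervals $I_1,\ldots,I_K$, without boundary constraints. Write $|\cdot|$ for the Euclidean norm. For vector-valued functions, put $\|h\|^2=\int_0^1|h|^2$ and $\|h\|_\infty=\sup_t|h(t)|$.

Let $a_{jk}$ be the edge weights, $d_j=\sum_k|a_{jk}|$ the degrees and $L=\mathrm{diag}(d_j)-(a_{jk})$ the Laplacian. The intercept is an isolated node. The estimator minimizes

$$Q(\beta)=\frac1n\sum_{i,m}|Y_{im}-X_{im}^\top\beta(t_{im})|+\lambda_1\sum_kw_k\|\beta_k\|+\frac{\lambda_2}2\langle\beta,L\beta\rangle \tag{2}$$

over $\beta\in\mathbb S^{p+1}$. In [1], $w_0=1$, $w_k=1/(d_k+\xi)$ and the loss is divided by $N$, which only rescales $(\lambda_1,\lambda_2)$. We allow any positive weights. The network, the weights, $\lambda_1>0$ and $\lambda_2\ge0$ are deterministic and may depend on $n$.

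Let $\mathcal A=\{j:\beta_j^*\ne0\}$ and $s=|\mathcal A|\ge1$. Let $\mathbb S_{\mathcal A}$ consist of the spline vectors that vanish off $\mathcal A$. An *oracle estimator* $\hat\beta^o$ is a minimizer of $Q$ over $\mathbb S_{\mathcal A}$. Define the events

$$\mathcal O_n=\{\text{the minimizers of }Q\text{ are exactly the oracle estimators}\},$$
$$\mathcal N_n=\{\text{every minimizer of }Q\text{ selects an irrelevant covariate}\}.$$

### 2.2. Asymptotic properties

First take the times to be fixed. Let $\bar\beta$ minimize $E\{Q(\beta)-Q(0)\}$ over $\mathbb S_{\mathcal A}$, and put

$$e_{im}=Y_{im}-X_{im}^\top\bar\beta(t_{im}),\qquad \bar u_{im}=\operatorname{sign}(e_{im}),\qquad \tau_n=(MsK/n)^{1/2}.$$

For an array $y=(y_{im})$, define $S(y)\in\mathbb S$ by $\langle S(y),g\rangle=n^{-1}\sum_{i,m}y_{im}g(t_{im})$ for all $g\in\mathbb S$. Products of arrays are entrywise. Let $\mathcal F$ be generated by the responses and the relevant covariates. Below, $C_0$ is a constant and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

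**(B1)** Subjects are independent. No knot interval contains more than $C_0n/K$ observation times, and $\|X_{im,\mathcal A}^\top x\|_{\psi_2}\le C_0|x|$ for all $x$.

**(B2)** For $k\notin\mathcal A$,
$$X_{im}^{(k)}=\theta_k^\top X_{im,\mathcal A}+H_{im}^{(k)}+Z_{im}^{(k)},$$
where $\theta_k$ is deterministic and $H,Z$ belong to the data of subject $i$. We have $|H_{im}^{(k)}|\le\bar H$. Given $\mathcal F$, each $Z_{im}^{(k)}$ has mean zero and sub-Gaussian norm at most $\bar\sigma$.

**(B3)** $\Pr(|e_{im}|\le y\mid X_{im,\mathcal A})\le C_0y$ for $y>0$. For $h\in\mathbb S_{\mathcal A}$ with $\|h\|\le K^{-1/2}/C_0$, and $a=X_{im}^\top h(t_{im})$,
$$D(h):=\frac1n\sum_{i,m}E\{|e_{im}-a|-|e_{im}|+a\bar u_{im}\}\ge\|h\|^2/C_0 .$$
If $\bar\sigma>0$, each subject's responses have a joint density given the relevant covariates.

Arbitrary bounded covariates satisfy (B2) with $\theta_k=0$ and $Z=0$. Centred Gaussian covariates with separable covariance, independent of the errors, satisfy it with $H=0$. Condition (B3) is a local density condition at the population fit. We verify it from primitive assumptions in Corollary 2.1 and Theorem 2.2.

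For $k\notin\mathcal A$, set $W^{(k)}=H^{(k)}+Z^{(k)}$ and

$$\zeta_k=\sum_{j\in\mathcal A}\theta_{kj}\,ES(\bar uX^{(j)})+S(\bar uW^{(k)})-\lambda_2(L\bar\beta)_k .$$

The margin is the number

$$b^*(\lambda_1,\lambda_2)=E\min_{k\notin\mathcal A}\{\lambda_1w_k-\|\zeta_k\|\}. \tag{3}$$

It involves no sample optimization. The remainder is

$$r_n=(\bar H+\Xi)\tau_n+\bar\sigma\sqrt{M/n}\,\big\{1+(K\tau_n^2)^{1/4}(K+\log p)^{1/2}\big\},$$

where, with $0/0=0$,

$$\Xi=\max_{k\notin\mathcal A}\Big\{2\lambda_1\Big(\sum_{j\in\mathcal A}\frac{\theta_{kj}^2w_j^2}{\|\bar\beta_j\|^2}\Big)^{1/2}+\lambda_2|L_{\mathcal{AA}}\theta_k-L_{\mathcal Ak}|\Big\}.$$

**Theorem 2.1.** *Assume (B1)–(B3) and $K\tau_n^2\to0$. Then*

*(a) $\|\hat\beta^o-\bar\beta\|=O_p(\tau_n)$, uniformly over oracle estimators;*

*(b) $\Pr(\mathcal O_n)\to1$ if $b^*/r_n\to+\infty$;*

*(c) $\Pr(\mathcal N_n)\to1$ if $b^*/r_n\to-\infty$.*

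No separation of the weights is imposed, and $s$ and $M$ may diverge. For bounded designs, $r_n$ does not depend on $p$. If $H=0$, $\theta_k=0$ and no edge leaves $\mathcal A$, then $\Xi=0$. In that case $r_n$ is of smaller order than the usual noise bound $\bar\sigma\{M(K+\log p)/n\}^{1/2}$ whenever $K+\log p\to\infty$.

We next specialize to Conditions (C1)–(C4) of [1]. These require bounded $s$, $M$ and covariates, coefficients in $C^r[0,1]$, and eigenvalues of the normalized relevant spline design bounded away from zero and infinity. The errors have median zero and densities bounded away from zero and infinity on some $(-c_1,c_1)$. The margin used in [1] is

$$b=\min_{k\notin\mathcal A}\Big\{\lambda_1w_k-2\lambda_2\sum_{j\in\mathcal A}|L_{kj}|\,\|\beta_j^*\|\Big\}.$$

**Corollary 2.1.** *Assume (C1)–(C4) of [1] with deterministic covariates and $r\le q$, together with (B1). Let $\lambda_2$ and the edge weights be bounded. Put*

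$$\Delta_n=\sqrt{K/N}+K^{-r}+\lambda_1\max_{j\in\mathcal A}w_j+\lambda_2\|L_{\mathcal{AA}}\beta^*_{\mathcal A}\|,$$

*and suppose $K\Delta_n^2\to0$. Then $\|\hat\beta^o-\beta^*\|=O_p(\Delta_n)$, Theorem 2.1 applies with $r_n=O(\sqrt{K/N})$, and*

$$b^*\ge b-C\big(\Delta_n+\sqrt{(\log p)/N}\big).$$

Thus the sign of $b^*$ decides the oracle property outside a band of order $\sqrt{K/N}$, for every $p$. The last inequality recovers the sufficient condition of [1, Theorem 2.2], without its minimum signal assumption but with two changes.

The first change is the requirement $K\Delta_n^2\to0$, which keeps the fitted values in the region where the densities are bounded below. The second is the last term of $\Delta_n$. This term is missing from [1], and it cannot be dropped.

**Remark 2.1.** Take $M=1$, equally spaced times, normal errors, $\mathcal A=\{1\}$, $\beta_1^*\equiv1$ and $X^{(1)}_{i1}=\pm1$. Join node 1 by unit edges to $d=\lceil\log N\rceil$ bounded irrelevant covariates, and add an isolated irrelevant copy of $X^{(1)}$. Use the degree weights, $K\asymp N^{1/5}$, $r=2$, $\lambda_1=N^{-1/4}$ and $\lambda_2=\lambda_1/\{4(1+\xi)\}$.

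Then $b\asymp\lambda_1$, and all stated assumptions of [1, Theorem 2.2] hold. Corollary 2.1 gives $\|\hat\beta_1^o\|\to1$ in probability. Transferring a small fraction of $\hat\beta^o_1$ to the copy leaves the loss unchanged and changes the penalty at rate

$$\lambda_1(1/\xi-w_1)\|\hat\beta_1^o\|-\lambda_2d\,\|\hat\beta_1^o\|^2.$$

This is negative with probability tending to one, so the oracle estimator is not a minimizer.

We now evaluate the threshold under a random design. The intercept is either relevant or left out of the fit. Put $z_j=\beta_j^*/\|\beta_j^*\|$ for $j\in\mathcal A$, and let

$$\ell=E\max_{k\notin\mathcal A}X_{11}^{(k)}/w_k .$$

**(B4)** Subjects are independent and identically distributed, with a fixed number $M$ of visits.

- The times are independent and uniform on $[0,1]$. Times, errors, relevant covariates and irrelevant covariates are mutually independent.
- A subject's errors have a joint density. Their common marginal density $f$ is fixed, bounded, continuous and positive.
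- $X_{im,\mathcal A}$ has the same law at each visit, satisfies the sub-Gaussian bound in (B1), and has second-moment matrix at least $I/C_0$.
- The irrelevant covariates are centred Gaussian, with $\operatorname{cov}(X_{im}^{(k)},X_{im'}^{(k')})=R_{mm'}\Omega_{kk'}$ for correlation matrices $R$ and $\Omega$.
- No edge leaves $\mathcal A$, all weights lie in $[1/C_0,C_0]$, and $\ell^2\ge(\log p)/C_0$.

**(B5)** The following growth and smoothness conditions hold.

- $K\to\infty$, $K=o(\log p)$, $sK^2=o(n)$ and $\lambda_1^2K\to0$.
- $\lambda_1\sqrt s\le C_0$, $\lambda_2\|L_{\mathcal{AA}}\|_{\rm op}\le C_0$ and $\min_{j\in\mathcal A}\|\beta_j^*\|\ge1/C_0$.
- Each $z_j$, and the vector function $\lambda_2L_{\mathcal{AA}}\beta_{\mathcal A}^*$, has supremum norm and Lipschitz constant at most $C_0$.
- Some element of $\mathbb S_{\mathcal A}$ is within $o(K^{-1/2})$ of $\beta^*$ in $\|\cdot\|_\infty$.

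For $x\in\mathbb R^s$, define

$$F(x)=E\big(|\epsilon_{11}+X_{11,\mathcal A}^\top x|-|\epsilon_{11}|\big),\qquad v(t)=\lambda_1(w_jz_j(t))_{j\in\mathcal A}+\lambda_2L_{\mathcal{AA}}\beta^*_{\mathcal A}(t),$$

$$J_t(x)=F(x)+\frac{\lambda_2}2x^\top L_{\mathcal{AA}}x-x^\top v(t).$$

Let $h_\lambda(t)$ be the minimizer of $J_t$, and set $|h_\lambda(t)|=\infty$ if there is none. This function describes the shrinkage bias. When it is finite, put $U_m(t)=\operatorname{sign}\{\epsilon_{1m}+X_{1m,\mathcal A}^\top h_\lambda(t)\}$ and

$$\mathcal K(t,t')=\frac1M\sum_{m\ne m'}R_{mm'}E\{U_m(t)U_{m'}(t')\},\qquad \nu=1+\sup_{\|g\|\le1}\iint\mathcal K(t,t')g(t)g(t')\,dt\,dt'. \tag{4}$$

**Theorem 2.2.** *Assume (B4) and (B5).*

*(a) If $\|h_\lambda\|_\infty=O(1)$, then $\|\hat\beta^o_{\mathcal A}-\beta^*_{\mathcal A}+h_\lambda\|_\infty\to0$ in probability, uniformly over oracle estimators. Moreover,*

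$$\Pr(\mathcal O_n)\to1\quad\text{if}\quad\liminf\frac{n\lambda_1^2}{\nu\ell^2}>1,\qquad\qquad \Pr(\mathcal N_n)\to1\quad\text{if}\quad\limsup\frac{n\lambda_1^2}{\nu\ell^2}<1 .$$

*(b) If $\|h_\lambda\|_\infty\to\infty$, then for each fixed $\kappa$, with probability tending to one no oracle estimator satisfies $\|\hat\beta^o-\beta^*\|_\infty\le\kappa$.*

For independent irrelevant covariates with common weight $w$, we have $\ell^2\sim2w^{-2}\log(p-s)$. The factor $\nu$ is the cost of within-subject dependence. It varies with $(\lambda_1,\lambda_2)$, because shrinkage leaves part of the signal in the residuals and that part is correlated across visits.

## 3. Examples

The examples are analytical. Assume (B4), with no intercept and with the following structure.

- The relevant covariates are independent across $j$ and standard Gaussian.
- Every covariate has correlation $\varrho\in[0,1]$ between distinct visits.
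- The errors are jointly Gaussian, with mean zero, unit variance and within-subject correlation $\varrho_\epsilon\in[0,1)$.
- $\beta_j^*=\varphi$ for all $j\in\mathcal A$, where $\varphi\in C^2[0,1]$ is fixed and $\|\varphi\|=1$.
- The network on $\mathcal A$ consists of copies of a fixed connected graph with positive edges, and the degree weights are used.

Suppose also that $K\to\infty$, $K=o(s)$, $s=o(K^3)$, $K=o(\log p)$ and $sK^2=o(n)$. For $K\asymp n^{1/5}$, the choice in [1], these conditions permit $n^{1/5}\ll s\ll n^{3/5}$ with $n\asymp s\log p$.

For a given $\lambda_2$, call $n^*$ *critical* if both of the following hold.

1. If $\liminf n/n^*>1$, some $\lambda_1$ gives $\Pr(\mathcal O_n)\to1$, $\|\hat\beta^o-\beta^*\|_\infty=O_p(1)$ and $\max_j\|\hat\beta_j^o-\beta_j^*\|_\infty=o_p(1)$.
2. If $\limsup n/n^*<1$, then for every sequence $\lambda_1$ and every fixed $\kappa$, with probability tending to one no minimizer both vanishes off $\mathcal A$ and has $\|\hat\beta-\beta^*\|_\infty\le\kappa$.

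For $0<y<\|\varphi\|_\infty^{-2}$, let $\nu(y)$ be given by (4) with the kernel

$$\mathcal K_y(t,t')=\frac{2(M-1)\varrho}\pi\arcsin\Big[\varrho y\varphi(t)\varphi(t')+\varrho_\epsilon\sqrt{\{1-y\varphi(t)^2\}\{1-y\varphi(t')^2\}}\Big].$$

**Corollary 3.1.** *In this setting the following sample sizes are critical.*

*(i) For $\lambda_2=0$,*
$$n^*=\frac\pi2\,\ell^2|w_{\mathcal A}|^2\inf_{0<y<\|\varphi\|_\infty^{-2}}\frac{\nu(y)}y .$$
*Here $y$ corresponds to the penalty through $y=\frac\pi2\lambda_1^2|w_{\mathcal A}|^2$.*

*(ii) For $\varrho=0$ and any fixed $\lambda_2>0$,*
$$n^*=\frac\pi2\,\ell^2\|\varphi\|_\infty^2\,\frac1s\Big(\sum_{j\in\mathcal A}w_j\Big)^2 .$$

*Example I (time variation).* With $\varrho=0$ and $\lambda_2=0$, the critical size is $\frac\pi2\ell^2|w_{\mathcal A}|^2\|\varphi\|_\infty^2$. The peak of the coefficient function therefore matters. Coefficients proportional to $t$, as in the first simulation design of [1], need three times as many observations as constant ones.

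*Example II (baseline covariates).* Take $\varrho=1$, $\varrho_\epsilon=0$, $\varphi\equiv1$ and $\lambda_2=0$. For fixed $y\in(0,1)$, Theorem 2.2 places the boundary of the oracle property at

$$\frac N{\ell^2|w_{\mathcal A}|^2}=G_M(y):=\frac{\pi/2+(M-1)\arcsin y}{My}.$$

For $M\ge2$, we have $G_M(1)=\pi/2$ and $G_M'(y)\to+\infty$ as $y\uparrow1$, so the minimum is interior. For $M=10$ it is about $1.22$, attained near $y=0.68$.

If the left side converges to a value between this minimum and $\pi/2$, the oracle property holds at a moderate penalty and fails at a larger one. Increasing $\lambda_1$ then *creates* false selections. Also, $\min_yG_M(y)\to1$ as $M\to\infty$. With unit weights and independent covariates, this limit corresponds to $N=2s\log(p-s)$, the least squares threshold of [9] for $N$ independent observations.

*Example III (the network).* With $\varrho=0$, a fixed positive $\lambda_2$ divides the critical size by

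$$s\sum_{j\in\mathcal A}w_j^2\Big/\Big(\sum_{j\in\mathcal A}w_j\Big)^2,$$

which exceeds one whenever the degrees are unequal. The Laplacian averages the weights within each component. The margin $b$ of [1] cannot show such a gain, since it never increases with $\lambda_2$.

## 4. Conclusion

Under the stated conditions, the oracle property of the network-adaptive LAD estimator is governed by the margin (3). In the setting of Theorem 2.2, this yields an exact threshold that accounts for time variation, the network and within-subject dependence.

Several restrictions remain. The condition $MsK^2=o(n)$ is stronger in $K$ than the condition $K\log K=o(N)$ stated in [1]. For arbitrary bounded designs, the remainder $\tau_n$ is negligible relative to $(M\log p/n)^{1/2}$ only when $sK=o(\log p)$. The explicit constant requires Gaussian irrelevant covariates that are unrelated to the relevant ones. Cross-validated tuning and estimated networks are not covered.

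## Appendices

### Appendix 1. Proofs of Theorems 2.1 and 2.2

Constants $c,C>0$ do not depend on $n$. We write $\sum_{I_l}$ for a sum over the observations with $t_{im}\in I_l$. Vector-valued splines satisfy

$$\sup_{I_l}|h|^2\le CK\int_{I_l}|h|^2,\qquad \|h'\|_\infty\le CK\|h\|_\infty, \tag{A1}$$

and a 1-Lipschitz function is within $C/K$ of a spline in $\|\cdot\|_\infty$ [11]. These constants do not depend on the number of coordinates. The first inequality also holds for step functions on the knot intervals. With (B1), it gives $n^{-1}\sum_{i,m}|h(t_{im})|^2\le C\|h\|^2$.

We also use the following fact: if $\beta\ne0$ and $z'$ is a subgradient of the norm at $\beta'$, then

$$\big\|z'-\beta/\|\beta\|\big\|\le2\|\beta'-\beta\|/\|\beta\| . \tag{A2}$$

**Lemma A.1.** *Assume (B1). Let $\phi_{im}(a,a')$ depend only on the data of subject $i$, be 1-Lipschitz in each argument, and vanish at $(0,0)$. Then*

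$$E\sup\Big|\frac1n\sum_{i,m}(1-E)\,\phi_{im}\{X_{im}^\top h(t_{im}),\chi(t_{im})\}\Big|\le C\rho\tau_n .$$

*The supremum is over $h\in\mathbb S_{\mathcal A}$ and step functions $\chi$ on the knot intervals, with $\|h\|,\|\chi\|\le\rho$.*

**Proof.** Consider two parameter values with differences $\delta h$ and $\delta\chi$. The centred contribution of subject $i$ to the increment has sub-Gaussian norm at most

$$Cn^{-1}\sum_m\{|\delta h(t_{im})|+|\delta\chi(t_{im})|\}.$$

This follows from the triangle inequality and holds under any within-subject dependence. By independence of subjects and Cauchy–Schwarz, the whole increment has norm at most $C\sqrt{M/n}\,(\|\delta h\|+\|\delta\chi\|)$.

Dudley's inequality [12, Section 8.1] bounds the expected supremum of a process that vanishes at the centre of a $d$-dimensional ball of radius $\rho$ by $C\rho\sqrt d$ times its sub-Gaussian increment constant. Here $d\le CsK$. ∎

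**Proof of Theorem 2.1.**

*Step 1: localization.* The expected loss is differentiable at $\bar\beta$, by (B3). Optimality of $\bar\beta$ gives subgradients $\bar z_j\in\partial\|\bar\beta_j\|$ such that

$$ES(\bar uX^{(j)})=\lambda_1w_j\bar z_j+\lambda_2(L\bar\beta)_j,\qquad j\in\mathcal A. \tag{A3}$$

By convexity of the penalty, $E\{Q(\bar\beta+h)-Q(\bar\beta)\}\ge D(h)$ for $h\in\mathbb S_{\mathcal A}$.

Fix $x>0$. For large $n$, (B3) gives $D(h)\ge x^2\tau_n^2/C_0$ on the sphere $\|h\|=x\tau_n$. By Lemma A.1, the centred part of $Q(\bar\beta+h)-Q(\bar\beta)$ has expected supremum at most $Cx\tau_n^2$ on that sphere. Markov's inequality and convexity place all oracle estimators inside the sphere with probability at least $1-C/x$. This proves (a).

*Step 2: the dual vector.* Fix an $\mathcal F$-measurable oracle estimator $\hat\beta^o$. Call $u$ an *oracle dual* if each $u_{im}$ is a subgradient of $|\cdot|$ at the corresponding residual of $\hat\beta^o$, and

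$$S(uX^{(j)})=\lambda_1w_j\hat z_j+\lambda_2(L\hat\beta^o)_j,\qquad \hat z_j\in\partial\|\hat\beta_j^o\|,\quad j\in\mathcal A. \tag{A4}$$

At least one exists. Put

$$\hat\zeta_k=S(uX^{(k)})-\lambda_2(L\hat\beta^o)_k,\qquad \hat b(u)=\min_{k\notin\mathcal A}\{\lambda_1w_k-\|\hat\zeta_k\|\}.$$

The subgradient inequality gives

$$Q(\beta)\ge Q(\hat\beta^o)+\hat b(u)\sum_{k\notin\mathcal A}\|\beta_k\|\qquad\text{for all }\beta .$$

Thus $\hat b(u)>0$ implies $\mathcal O_n$. Conversely, if some minimizer vanishes off $\mathcal A$, then $\hat\beta^o$ is also a global minimizer. Its optimality conditions supply an oracle dual with $\hat b(u)\ge0$. It therefore suffices to show that $\hat b(u)=b^*+O_p(r_n)$, uniformly over oracle duals.

If $\bar\sigma>0$, the oracle dual is almost surely unique, and hence $\mathcal F$-measurable. To see this, let $\mathcal Z$ index the zero residuals and $\mathcal A'$ the nonzero components of $\hat\beta^o$. Then $Y_{\mathcal Z}$ lies in the range of the evaluation map $\mathbb S_{\mathcal A'}\to\mathbb R^{\mathcal Z}$. There are finitely many pairs $(\mathcal Z,\mathcal A')$, and the responses have a conditional joint density, so this map is almost surely onto. Its adjoint is then injective, and equations (A4) for $j\in\mathcal A'$ determine $u_{\mathcal Z}$. The other entries of $u$ are residual signs.

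*Step 3: few signs differ from $\bar u$.* Let $h=\hat\beta^o-\bar\beta$ and $a=X_{im}^\top h(t_{im})$. Then $|u_{im}-\bar u_{im}|\le2\cdot1(|e_{im}|\le|a|)$. For a nonnegative step function $\chi$, it follows that

$$\chi(t_{im})|u_{im}-\bar u_{im}|\le2\{|a|+|\chi(t_{im})|-|e_{im}|\}_+ .$$

For deterministic $(h,\chi)$, (B3) bounds the expectation of the right side by $CE\{|a|+|\chi(t_{im})|\}^2$. Apply Lemma A.1 to the right side with $\rho=x\tau_n$. On the event $\|h\|\le\rho$,

$$\sup_{\chi\ge0,\ \|\chi\|\le\rho}\ \frac1n\sum_{i,m}\chi(t_{im})|u_{im}-\bar u_{im}|\le C\rho^2+O_p(\rho\tau_n).$$

Write $q_l=(K/n)\sum_{I_l}|u_{im}-\bar u_{im}|$. The left side equals $\rho(K^{-1}\sum_lq_l^2)^{1/2}$. Using (a), we obtain, uniformly in $u$,

$$\Big(\frac1K\sum_lq_l^2\Big)^{1/2}=O_p(\tau_n),\qquad \max_lq_l=O_p(\sqrt K\tau_n). \tag{A5}$$

*Step 4: comparison of the scores.* By (B2), (A3) and (A4),

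$$\begin{aligned}\hat\zeta_k-\zeta_k={}&\Big\{\lambda_1\sum_{j\in\mathcal A}\theta_{kj}w_j(\hat z_j-\bar z_j)+\lambda_2(L_{\mathcal{AA}}\theta_k-L_{\mathcal Ak})^\top h_{\mathcal A}\Big\}\\&+S\{(u-\bar u)H^{(k)}\}+S\{(u-\bar u)Z^{(k)}\}.\end{aligned}$$

By (A2) and Cauchy–Schwarz, the first term has norm at most $\Xi\|h\|$.

For a unit spline $g$, the inner product of the second term with $g$ is at most $\bar HK^{-1}\sum_lq_l\sup_{I_l}|g|$. By (A1) and (A5), this is $O_p(\bar H\tau_n)$, uniformly in $k$, $g$ and $u$.

The third term vanishes if $\bar\sigma=0$. Otherwise, condition on $\mathcal F$, which fixes $u$ and $\bar u$. The inner product with $g$ is then a sum of independent centred subject contributions. Its squared sub-Gaussian norm is at most

$$C\bar\sigma^2\frac M{n^2}\sum_{i,m}(u_{im}-\bar u_{im})^2g(t_{im})^2\le C\bar\sigma^2\frac Mn\max_lq_l .$$

Take a union bound over $k$ and a $1/2$-net of the unit sphere of $\mathbb S$, which has at most $5^{qK}$ points. With (A5), the third term is

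$$O_p\big[\bar\sigma(K\tau_n^2)^{1/4}\{M(K+\log p)/n\}^{1/2}\big],$$

uniformly in $k$. Consequently,

$$\hat b(u)=\tilde b+O_p(r_n),\qquad \tilde b:=\min_{k\notin\mathcal A}\{\lambda_1w_k-\|\zeta_k\|\}. \tag{A6}$$

*Step 5: concentration.* We can write $-\tilde b=\sup_{k,\|g\|=1}\{c_{k,g}+\sum_if_{i,k,g}\}$, where $c_{k,g}$ is deterministic and

$$f_{i,k,g}=\frac1n\sum_m\bar u_{im}W_{im}^{(k)}g(t_{im}).$$

The Efron–Stein inequality [13, Theorem 3.1] states that $\operatorname{var}T\le\sum_iE(T-T^{(i)})_+^2$, where $T^{(i)}$ uses an independent copy of subject $i$. Evaluate both suprema at the maximizer for the original sample. With (A1), this gives

$$\operatorname{var}\tilde b\le4E\sup_{k,g}\sum_if_{i,k,g}^2\le C\frac Mn\,E\max_{k,l}\frac Kn\sum_{I_l}(W_{im}^{(k)})^2 .$$

Hölder's inequality within subjects and independence between subjects give

$$E\exp\Big\{\sum_{I_l}(Z_{im}^{(k)})^2/(M\bar\sigma^2)\Big\}\le2^{C_0n/(KM)} .$$

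Hence $E\max_{k,l}\sum_{I_l}(Z_{im}^{(k)})^2\le C\bar\sigma^2\{n/K+M\log(2pK)\}$, and

$$\operatorname{var}\tilde b\le C\frac Mn\big[\bar H^2+\bar\sigma^2\{1+\tau_n^2\log(2pK)\}\big]\le Cr_n^2 .$$

Thus $\tilde b=b^*+O_p(r_n)$. Together with (A6) and Step 2, this proves (b) and (c). ∎

**Proof of Theorem 2.2.** We identify elements of $\mathbb S_{\mathcal A}$ with their relevant coordinates.

*Step 1: preliminaries.* The gradient of $F$ is bounded, and

$$\nabla^2F(x)=2E\{f(-X_{11,\mathcal A}^\top x)X_{11,\mathcal A}X_{11,\mathcal A}^\top\}.$$

For $|x|\le\kappa$, the eigenvalues of this matrix lie in $[c_\kappa,C]$. For the lower bound, restrict the expectation to $|X_{11,\mathcal A}^\top x|\le C\kappa$, where $f$ is bounded below. By Cauchy–Schwarz and the sub-Gaussian bound, the complement carries at most half of the second moment in any direction when $C$ is large.

By (B5), $v$ is bounded and Lipschitz, uniformly in $n$. Strong convexity then shows that the minimizer $h^\kappa(t)$ of $J_t$ over $|x|\le\kappa$ is $C_\kappa$-Lipschitz in $t$. If $\|h_\lambda\|_\infty\le\kappa$, then $h_\lambda=h^\kappa$.

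Let $P_n$ be the empirical distribution of the times. By (A1), an orthonormal basis $B$ of $\mathbb S$ satisfies $|B(t)|^2\le CK$. A second-moment bound shows that $\int BB^\top dP_n$ is within $O_p(K/\sqrt n)=o_p(1)$ of the identity in Frobenius norm. The Kolmogorov distance of $P_n$ from the uniform law is $O_p(n^{-1/2})$, so (B1) holds with probability tending to one. We apply Theorem 2.1 conditionally on the times.

*Step 2: the population fit in (a).* Choose a spline $\beta^\dagger$ with $\|\beta^\dagger-\beta^*+h_\lambda\|_\infty=o(K^{-1/2})$. The first-order condition for $h_\lambda$ is

$$\nabla F(h_\lambda)=\lambda_1(w_jz_j)_j+\lambda_2L_{\mathcal{AA}}(\beta^*-h_\lambda).$$

Combine it with (A2) and the upper bound on $\nabla^2F$. A subgradient at $\beta^\dagger$ of the conditional expected objective then acts on $h\in\mathbb S_{\mathcal A}$ as

$$-\int\nabla F(h_\lambda)^\top h\,(dP_n-dt)+\{O(\lambda_1)+o(K^{-1/2})\}\|h\|.$$

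The linear functional in the first term has expected squared norm at most $CK/n$. The subgradient therefore has norm $o_p(K^{-1/2})$.

The expected loss is strongly convex on $\{\beta^\dagger+h:\|h\|\le K^{-1/2}\}$, by (A1) and Step 1. Hence $\|\bar\beta-\beta^\dagger\|=o_p(K^{-1/2})$, and

$$\|\bar\beta-\beta^*+h_\lambda\|_\infty=o_p(1). \tag{A7}$$

The same Hessian bound and the boundedness of $f$ verify (B3). Condition (B2) holds with $\theta_k=0$, $H=0$ and $\bar\sigma=O(1)$. Since no edge leaves $\mathcal A$, we have $\Xi=0$ and $r_n=o(\ell/\sqrt n)$. Theorem 2.1(a), (A1) and (A7) prove the first assertion of (a).

*Step 3: covariance of the scores.* Given the times and $\mathcal F$, the collection $(\sqrt n\,\zeta_k)_{k\notin\mathcal A}$ is centred Gaussian with covariance $\Omega\otimes\hat V$, where

$$\langle g,\hat Vg\rangle=\frac1n\sum_i\sum_{m,m'}R_{mm'}\bar u_{im}\bar u_{im'}g(t_{im})g(t_{im'}).$$

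In the basis $B$, each subject contributes a matrix of Frobenius norm at most $CK/n$. So $\hat V$ is within $O_p(K/\sqrt n)$ of its conditional mean given the times.

In that mean, replace $\bar u_{im}$ by $\operatorname{sign}\{\epsilon_{im}+X_{im,\mathcal A}^\top h_\lambda(t_{im})\}$. By (A7) and the boundedness of $f$, each expectation changes by $o_p(1)$, uniformly in $(i,m,m')$. The operator therefore changes by $o_p(1)$. Averaging over the times costs a further $O_p(K/\sqrt n)$. With $\Pi$ the orthogonal projection onto $\mathbb S$, we obtain

$$\|\hat V-\Pi(I+\mathcal K)\Pi\|_{\rm op}=o_p(1)\quad\text{on }\mathbb S .$$

The kernel $\mathcal K$ is bounded and Lipschitz, because $E|U_m(t)-U_m(t')|\le C|t-t'|$. Hence $\|\mathcal K-\Pi\mathcal K\Pi\|_{\rm op}=O(1/K)$. Its Hilbert–Schmidt norm is bounded, so the largest eigenvalue of $\Pi\mathcal K\Pi$ on $\mathbb S$ is at least $-C/\sqrt K$. It follows that $\lambda_{\max}(\hat V)=\nu+o_p(1)$, where $1\le\nu\le C$.

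*Step 4: the maximal score.* For a unit spline $g$, the variable $\max_k\sqrt n\langle\zeta_k,g\rangle/w_k$ has conditional mean $\langle g,\hat Vg\rangle^{1/2}\ell$. A maximum of centred Gaussian variables with variances at most $\sigma^2$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$ [13, Theorem 5.8]. Here $\sigma=O_p(1)$.

Taking $g$ to be a top eigenvector of $\hat V$ gives a lower bound for $\max_k\sqrt n\|\zeta_k\|/w_k$. A union bound over an $\eta$-net of the unit sphere gives the upper bound

$$(1-\eta)^{-1}\{\lambda_{\max}(\hat V)^{1/2}\ell+O_p(\sqrt K)\}.$$

Since $K=o(\ell^2)$ and $\eta>0$ is arbitrary,

$$\max_{k\notin\mathcal A}\sqrt n\,\|\zeta_k\|/w_k=\{1+o_p(1)\}\sqrt\nu\,\ell .$$

The weights are bounded below. Thus, with probability tending to one, $\tilde b\ge c\ell/\sqrt n$ under the first condition in (a), and $\tilde b\le-c\ell/\sqrt n$ under the second. Equation (A6) and Step 2 of the previous proof complete the proof of (a).

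*Step 5: proof of (b).* Consider $\beta\in\mathbb S_{\mathcal A}$ such that $h=\beta^*-\beta$ satisfies $\|h\|_\infty\le\kappa+2$. Uniformly over these $\beta$,

$$Q(\beta)=c_n+\int_0^1J_t\{h(t)\}\,dt+o_p(1), \tag{A8}$$

where the random quantity $c_n$ does not depend on $\beta$. The Laplacian term is represented exactly, and there are three sources of error.

- Lemma A.1, centred at a spline approximation to $\beta^*$, bounds the fluctuation of the loss by $O_p(\tau_n)$.
- The function $h$ is within $o(1)$ of a spline with total variation $O(K)$, by (A1). As $F$ is Lipschitz, $\int F(h)(dP_n-dt)=O_p(K/\sqrt n)+o(1)$.
- We have $0\le\|\beta_j^*-h_j\|-\|\beta_j^*\|+\langle z_j,h_j\rangle\le\|h_j\|^2/(2\|\beta_j^*\|)$. Linearizing the group penalty therefore costs $O(\lambda_1)$.

Suppose that $\hat h=\beta^*-\hat\beta^o$ satisfies $\|\hat h\|_\infty\le\kappa$. Compare $\hat\beta^o$ with a spline approximation to $\beta^*-h^{\kappa+1}$. By (A8),

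$$\int J_t(\hat h)\,dt\le\int J_t(h^{\kappa+1})\,dt+o_p(1).$$

Strong convexity gives $\|\hat h-h^{\kappa+1}\|=o_p(1)$.

On the other hand, $\|h_\lambda\|_\infty\to\infty$ implies that $|h^{\kappa+1}(t)|=\kappa+1$ at some $t$ for large $n$. By the Lipschitz bound, $|h^{\kappa+1}|\ge\kappa+1/2$ on an interval whose length is bounded below. So $\|\hat h-h^{\kappa+1}\|$ is bounded away from zero, and the supposed event has probability tending to zero. ∎

### Appendix 2. Proofs of Corollaries 2.1 and 3.1

**Proof of Corollary 2.1.** Let $\beta^\dagger$ be the $L_2$ projection of $\beta^*$ onto $\mathbb S_{\mathcal A}$. For equally spaced knots, this projection is uniformly bounded in the supremum norm [14]. Spline approximation [11] therefore gives $\|\beta^\dagger-\beta^*\|_\infty=O(K^{-r})$. We also have $\|L_{\mathcal{AA}}\beta^\dagger_{\mathcal A}\|\le\|L_{\mathcal{AA}}\beta^*_{\mathcal A}\|$.

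The function $a\mapsto E(|\epsilon_{im}-a|-|\epsilon_{im}|)$ has derivative zero at the origin. Its second derivative lies between two positive constants on $(-c_1,c_1)$. If $\|h\|\le cK^{-1/2}$ with $c$ small, then $|X_{im}^\top h(t_{im})|\le c_1/4$ by (A1). For such $h\in\mathbb S_{\mathcal A}$, the eigenvalue condition and convexity of the penalty give

$$E\{Q(\beta^\dagger+h)-Q(\beta^\dagger)\}\ge c\|h\|^2-C\Delta_n\|h\| .$$

Since $\Delta_n=o(K^{-1/2})$, we conclude that $\|\bar\beta-\beta^\dagger\|\le C\Delta_n$ and $\max_{i,m}|e_{im}-\epsilon_{im}|\to0$. This verifies (B3).

Take $\theta_k=0$ and $Z=0$ in (B2). Then $\bar H+\Xi=O(1)$ and $r_n=O(\sqrt{K/N})$, and Theorem 2.1(a) gives the rate.

Finally, $|E\bar u_{im}|\le C|e_{im}-\epsilon_{im}|$ yields $\|ES(\bar uX^{(k)})\|\le C\Delta_n$. Hoeffding's inequality over subjects and a $1/2$-net give

$$E\max_{k\notin\mathcal A}\|S(\bar uX^{(k)})-ES(\bar uX^{(k)})\|\le C\sqrt{(K+\log p)/N}.$$

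Also, $\lambda_2\|(L\bar\beta)_k\|\le\lambda_2\sum_{j\in\mathcal A}|L_{kj}|\|\beta_j^*\|+C\Delta_n$. Substituting these bounds in (3) proves the inequality for $b^*$. ∎

**Proof of Corollary 3.1.** We first exclude large penalties. Since $Q(\hat\beta^o)\le Q(0)$, Lemma A.1 gives

$$\lambda_1\sum_jw_j\|\hat\beta^o_j\|\le\frac1n\sum_{i,m}|X_{im}^\top\hat\beta^o(t_{im})|=O_p(1)\|\hat\beta^o\|.$$

If the error is at most $\kappa$, then $\sum_j\|\hat\beta_j^o\|\ge s-\kappa\sqrt s$ and $\|\hat\beta^o\|\le\sqrt s+\kappa$. Bounded error thus has vanishing probability when $\lambda_1\sqrt s\to\infty$. Passing to subsequences, we may assume $\lambda_1\sqrt s=O(1)$, and then (B5) holds.

In this model $L_{\mathcal{AA}}\beta^*_{\mathcal A}=0$, $v(t)=\lambda_1\varphi(t)w_{\mathcal A}$ and

$$F(x)=\sqrt{2/\pi}\,\big(\sqrt{1+|x|^2}-1\big).$$

(i) The first-order condition is

$$\frac{h_\lambda(t)}{\sqrt{1+|h_\lambda(t)|^2}}=\sqrt y\,\varphi(t)\frac{w_{\mathcal A}}{|w_{\mathcal A}|}.$$

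Hence $h_\lambda$ is bounded if $\limsup y\|\varphi\|_\infty^2<1$, and $\|h_\lambda\|_\infty\to\infty$ if $\liminf y\|\varphi\|_\infty^2\ge1$. In the bounded case each coordinate of $h_\lambda$ is $O(\lambda_1)=o(1)$.

The variables whose signs define $U_m(t)$ and $U_{m'}(t')$ are jointly Gaussian. Their correlation is the argument of the arcsine in $\mathcal K_y$. Sheppard's formula, $E\{\operatorname{sign}(G)\operatorname{sign}(G')\}=(2/\pi)\arcsin\operatorname{corr}(G,G')$ for centred jointly Gaussian $(G,G')$, gives $\mathcal K=\mathcal K_y$. Therefore

$$\frac{n\lambda_1^2}{\nu\ell^2}=\frac{n}{(\pi/2)\ell^2|w_{\mathcal A}|^2}\cdot\frac y{\nu(y)} .$$

Above $n^*$, choose a fixed $y$ that nearly attains the infimum and apply Theorem 2.2(a). Below $n^*$, pass to a subsequence on which $y$ converges. Part (a) applies if the limit is less than $\|\varphi\|_\infty^{-2}$, and part (b) applies otherwise.

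(ii) Here $\nu=1$. Let $P_0$ be the projection onto the null space of $L_{\mathcal{AA}}$. Because the components are identical, $|P_0w_{\mathcal A}|^2=(\sum_{j\in\mathcal A}w_j)^2/s$. Put $y=\frac\pi2\lambda_1^2|P_0w_{\mathcal A}|^2$.

The nonzero eigenvalues of $\lambda_2L_{\mathcal{AA}}$ are bounded below. The quadratic term of $J_t$ therefore absorbs, up to a constant, the part of the linear term that is orthogonal to the null space. This gives

$$J_t(x)\ge\sqrt{2/\pi}\,\{1-\sqrt y\,|\varphi(t)|\}\,|x|-C .$$

As $J_t(0)=0$, the function $h_\lambda$ is bounded if $\limsup y\|\varphi\|_\infty^2<1$. In that case it solves $(aI+\lambda_2L_{\mathcal{AA}})h_\lambda=\lambda_1\varphi w_{\mathcal A}$ with a scalar $a=a(t)\ge c$. Diagonal dominance shows that each coordinate is $O(\lambda_1)$.

Conversely, applying $P_0$ to the first-order condition gives

$$\frac{|h_\lambda(t)|}{\sqrt{1+|h_\lambda(t)|^2}}\ge\sqrt y\,|\varphi(t)|.$$

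So $\|h_\lambda\|_\infty\to\infty$ if $\liminf y\|\varphi\|_\infty^2\ge1$. The conclusion now follows from Theorem 2.2 as in (i). ∎
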